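# A Local Lemma for Perfect Matchings in Bipartite Graphs of Low Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fair set selection when the selected sets must form a perfect matching of a bipartite graph. Each edge disturbs at most $\Delta$ agents, and the largest total disturbance is to be minimized. Read a fractional perfect matching $x$ as a vector of conductances, and suppose that every edge in its support has effective resistance at most $\rho$.

We first prove that, for constant $\rho$, the point $x$ is a convex combination of perfect matchings that exceed the linear programming bound by a factor $O(\log\Delta/\log\log\Delta)$. This factor is tight. We then show that $x$ is a convex combination of perfect matchings avoiding a given family of edge sets of bounded size. The family must satisfy a Lovász Local Lemma condition for the probabilities $\rho x_e$, with a constant depending on the size bound. In particular, up to its constant, the Erdős–Spencer theorem on Latin transversals holds in every regular bipartite graph that is edge-transitive or has a constant spectral gap.

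Both results follow from theorems about arbitrary systems $Ay=b$, $y\ge0$, in which Lewis weights serve as probabilities. Finally, we show that edge connectivity cannot replace effective resistance. Our proofs establish existence and do not give polynomial-time algorithms.

## 1 Introduction

In the fair k-set selection problem of Li, Xu and Zhang [LXZ25], every set disturbs some agents. One has to pick $k$ sets so that the most disturbed agent suffers as little as possible. On instances of maximum degree $\Delta$, they use the Lovász Local Lemma to round the natural linear program with a loss of $O(\log\Delta)$. They ask whether such a bound survives a more global constraint on the selection, namely that it be a matroid base.

We study the corresponding question for perfect matchings, where a new difficulty appears. Every fractional matroid base has a rounding that obeys Chernoff bounds. A fractional perfect matching may have none: on an even cycle, one edge determines all the others. Some hypothesis is therefore needed. The question of which hypothesis suffices arises in several settings.

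- **Fair Housing Assignment.** Fair k-set selection models the housing of anonymous refugees [LXZ25]. If the effect on an inhabitant depends on who moves into which house, the selection becomes a matching.
- **Rainbow Matchings.** Erdős and Spencer [ES91] showed that $K_{n,n}$ has a perfect matching with distinct colors whenever each color appears on at most $(n-1)/16$ edges. Their proof relies on the symmetry of the complete graph. One would like the same conclusion in sparse $d$-regular graphs, with color classes of size proportional to $d$.
- **Non-uniform Permutations.** The local lemma for permutations [ES91, LS07] concerns the uniform distribution. A linear program usually returns a doubly stochastic matrix that is far from uniform.

### 1.1 Our Contributions

For $\mu\ge1$ and $\Delta\ge3$, write
$$\Gamma(\mu,\Delta):=\mu+\frac{\ln\Delta}{\ln(2+(\ln\Delta)/\mu)}.$$
For constant $\mu$ this is $O(\log\Delta/\log\log\Delta)$.

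**Main Result 1 (Theorem 7.1, Corollaries 7.2 and 7.3).** Let $x$ be a fractional perfect matching of a bipartite graph. Suppose that, with conductances $x$, every edge of its support has effective resistance at most $\rho$, where $\rho\ge1$.

1. If $x$ solves the fair matching linear program with bound $T$, then $x$ is a convex combination of perfect matchings of maximum disagreement $O(\Gamma(\rho,\Delta))\cdot T$.
2. For every $h\ge2$ there is $\delta_h>0$ with the following property. Let $\mathcal F$ be a family of edge sets of sizes between $2$ and $h$, with $\sum_{F\ni e}\prod_{f\in F\setminus e}\rho x_f\le\delta_h$ for every $e$. Then $x$ is a convex combination of perfect matchings containing no member of $\mathcal F$.

Neither bound depends on the size of the graph. Since the marginals are exact, the matching can also be chosen to cost no more than $x$ under any given linear cost. As an example, if each color appears on at most $cd$ edges of the $d$-dimensional hypercube, then there is a rainbow perfect matching. Here $c>0$ is an absolute constant.

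**Main Result 2 (Theorems 5.1 and 6.1).** Let $x$ be a positive solution of any system $Ay=b$, $y\ge0$ without zero columns. Then the analogues of both statements hold for the supports of solutions, with $\rho x_e$ replaced by the $\ell_1$ Lewis weights of the scaled columns $x_ja_j$.

These weights sum to the rank of $A$. Carathéodory's theorem provides a solution whose support has at most that size. Our theorems say that the support can also be made to meet local constraints as a random set would.

**Main Result 3 (Theorem 7.4, Proposition 7.5).** For every $d\ge3$ there is a $d$-regular, $(d-1)$-edge-connected bipartite graph with color classes of size at most two and no rainbow perfect matching. On graphs with this connectivity, the fair matching program can have integrality gap $\Omega(\log n/\log\log n)$, where $n$ is the number of vertices, even if each edge disturbs at most one agent. Moreover, our dependence on $\Delta$ for constant $\rho$ is tight, and so is our dependence on the resistance for rainbow matchings.

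The positive results have two limitations. They are existential, so the first one bounds an integrality gap and is not an approximation algorithm. Also, our $\delta_h$ decreases very quickly with $h$.

### 1.2 Other Related Works

Coulson and Perarnau [CoP19] extended the Erdős–Spencer theorem to bipartite graphs of minimum degree at least half the side length. For sparse graphs, results on conflict-free matchings [DP22, GJK+22] give almost perfect matchings or need spare capacity on one side. Dependent rounding for matchings [CVZ11] likewise gives up a small fraction of the edges. Bansal [Ban19] combines iterated rounding with concentration when there is slack in the number of constraints. Independent sampling by Lewis weights [CP15] oversamples by a logarithm of the dimension.

Our main tool, Lemma 3.1, comes from the recent proof of the Komlós conjecture by Guo, Fang and Lu [GFL26a]. We use the form and the proof given by Karingula and Lovett [KL26]. Lemma 3.4 also comes from these works. Lemma 3.5 puts the Kadison–Singer theorem of Marcus, Spielman and Srivastava [MSS15] into a form that can be combined with other constraints. Gaussian measures weighted by a determinant were used for matrix discrepancy by Akbas and Sra [AS26].

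Repeated halving is a familiar device, both with the local lemma [Alo92] and with spectral bounds [HO14]. The tree in Theorem 7.4 is a standard obstruction; see [Pál10]. The difference between connectivity and resistance is also central to [AO15].

### 1.3 Roadmap

Section 2 gives the definitions. Section 3 shows how to find signs that satisfy several convex constraints at once, and Section 4 builds a rounding procedure from them. Sections 5 and 6 apply it to loads and to conflicts. Section 7 treats bipartite matchings and the lower bounds. Section 8 treats non-bipartite graphs.

## 2 Preliminaries

**Fair matching.** An instance consists of a graph $G=(V,E)$ and a set of agents. Each edge $e$ has a weight $w_e\ge0$ and a set $C_e$ of at most $\Delta$ agents, where $\Delta\ge3$. The *disagreement* of an agent $k$ under a perfect matching is the total weight of its edges $e$ with $k\in C_e$.

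A fractional perfect matching is a vector $x\ge0$ with total value one at each vertex. It is *feasible for $T>0$* if $x_e=0$ whenever $w_e>T$, and $\sum_{e:k\in C_e}w_ex_e\le T$ for every agent $k$.

Let $L_x$ be the Laplacian with conductances $x$. The *effective resistance* of an edge $uv$ is $(\chi_u-\chi_v)^\top L_x^+(\chi_u-\chi_v)$, where $+$ denotes the pseudoinverse.

**Linear systems.** Fix vectors $a_1,\dots,a_n$ and a point $x\in\mathbb R^n_{>0}$. Put
$$P:=\Big\{y\ge0:\ \sum_jy_ja_j=\sum_jx_ja_j\Big\}.$$

**Definition 2.1.** For $p\in\mathbb R^n_{>0}$, let $v_j:=(x_j/p_j)a_j$ and $M:=\sum_jp_jv_jv_j^\top$. We call $p$ *admissible* if $v_j^\top M^+v_j\le1$ for all $j$.

**Fact 2.2 ([Lew78]; see [CP15]).** If all $a_j$ are nonzero, some $p$ satisfies $v_j^\top M^+v_j=1$ for all $j$. These *Lewis weights* sum to the rank of $(a_1,\dots,a_n)$.

**Definition 2.3.** Given an admissible $p$, a *rounding of $x$* is a random point $y\in P$ that takes finitely many values, has $\mathbb Ey=x$, and always satisfies
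$$\sum_jy_j\frac{x_j}{p_j}a_ja_j^\top\succeq0.8\,M.\tag{1}$$

Property (1) is needed only in Section 8.

**Probability.** We write $d_{TV}$ for total variation distance and $e_j$ for a standard basis vector. If $X$ has a locally Lipschitz density $f$, then integrating along the shift gives
$$d_{TV}(X,X+6v)\le3\,\mathbb E|\partial_v\ln f(X)|.\tag{2}$$
Throughout, $\sigma:=400$, and $g$ is a vector of independent $N(0,\sigma^2)$ variables. By (2), $d_{TV}(g,g+6e_j)\le3/\sigma$.

We use two classical results.

- *Symmetric local lemma* [EL75]. Suppose each of finitely many events has probability at most $q$ and is mutually independent of all but at most $D\ge1$ others. If $4qD\le1$, then with positive probability none occurs.
- *McDiarmid's inequality* [McD89]. Suppose changing the $l$-th of some independent variables changes $Y$ by at most $c_l$. Then $\Pr[Y>\mathbb EY+t]\le\exp(-2t^2/\sum_lc_l^2)$.

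## 3 Simultaneous Signings

In this section, we define a class of convex sets, any four of which contain a common sign vector. We then exhibit three kinds of such sets.

### 3.1 The Signing Lemma

**Lemma 3.1 ([GFL26a, KL26]).** Let $X$ be an integrable random vector that lies almost surely in a convex set $K\subseteq\mathbb R^N$. Suppose $d_{TV}(X,X+6v_i)\le1/3$ for $i=1,\dots,m$. Then there are signs $\xi_i\in\{\pm1\}$ with $\mathbb EX+\sum_i\xi_iv_i\in K$.

*Proof.* We induct on $m$, for all dimensions at once. For $m=0$, the mean of $X$ lies in $K$.

For $m\ge1$, put $v:=v_m$ and let $\mu_\pm$ be the law of $X\pm3v$. Define a measure $\nu$ on $\mathbb R^N\times\{0,1\}$ that equals $\frac12\max(\mu_+,\mu_-)$ on layer $0$ and $\frac12\min(\mu_+,\mu_-)$ on layer $1$. It is a probability measure with mean $(\mathbb EX,t^*)$, where
$$t^*=\tfrac12\big(1-d_{TV}(X,X+6v)\big)\ge\tfrac13.$$
For real numbers we have
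$$|\max(a,b)-\max(a',b')|+|\min(a,b)-\min(a',b')|\le|a-a'|+|b-b'|.$$
Apply this to densities with respect to a common dominating measure. It shows that shifting $\nu$ by $(6v_i,0)$ changes it by at most $1/3$ in total variation.

Let $K'$ consist of the pairs $(z,t)$ with $t\ge0$ for which some $s\in[-3,3-6t]$ satisfies $z+sv\in K$ and $z+(s+6t)v\in K$. This set is a projection of a convex set, so it is convex. Almost every point of layer $0$ has one of $z\pm3v$ in $K$, and almost every point of layer $1$ has both. Hence $\nu$ is concentrated on $K'$.

By induction, there are signs such that $z:=\mathbb EX+\sum_{i<m}\xi_iv_i$ satisfies $(z,t^*)\in K'$. Thus $z+sv\in K$ for all $s$ in a closed subinterval of $[-3,3]$ of length at least $2$. Such an interval contains $1$ or $-1$. ∎

**Definition 3.2.** A set $K\subseteq\mathbb R^J$ is *flexible* if there are a linear map $Q$, a convex set $K_0$ with $K=Q^{-1}(K_0)$, and a random vector $X\in K_0$ such that
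$$\mathbb EX=0\qquad\text{and}\qquad d_{TV}(X,X+6Qe_j)\le\tfrac1{50}\quad\text{for all }j\in J.$$

**Lemma 3.3.** Consider at most four flexible subsets of $\mathbb R^J$ and any disjoint pairs in $J$. There is $\xi\in\{\pm1\}^J$, with opposite signs on each pair, such that both $\xi$ and $-\xi$ lie in all the sets.

*Proof.* The negative of a flexible set is flexible, so it suffices to find one vector in at most eight flexible sets. Take the product of their sets $K_0$, take their random vectors independently, and let $Q$ be the combined linear map.

Apply Lemma 3.1 to the vectors $Q(e_j-e_l)$ for the pairs $\{j,l\}$, and $Qe_j$ for the unpaired $j$. Total variation is subadditive over independent factors and over successive shifts. Each distance is therefore at most $8\cdot2/50<1/3$. ∎

### 3.2 Three Flexible Sets

**Lemma 3.4.** If every column of a matrix $Q$ has Euclidean norm at most $\gamma>0$, then $\{\xi:\|Q\xi\|_\infty\le500\gamma\}$ is flexible.

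*Proof.* Put $R:=500\gamma$. Give $X$ independent coordinates with density $R^{-1}\cos^2(\pi t/(2R))$ on $[-R,R]$. The logarithmic derivative of this density has mean zero and variance $\pi^2/R^2$. By (2) and Cauchy–Schwarz, each distance is at most $3\pi\gamma/R<1/50$. ∎

**Lemma 3.5.** Let $\sum_{j\in J}w_jw_j^\top\preceq I$ and $\|w_j\|\le\gamma$, where $0<\gamma\le10^{-3}$. Then $\{\xi:\sum_j\xi_jw_jw_j^\top\succeq-3\sigma^2\gamma I\}$ is flexible.

*Proof.* Put $H(t):=\gamma I+\sum_jt_jw_jw_j^\top$. Let $X$ have density $f$ proportional to
$$e^{-\|t\|^2/(2\sigma^2)}\,\det(H(t))^2\,\mathbf 1[H(t)\succ0].$$
This density is locally Lipschitz. Let $G:=H(X)^{-1}$. The matrix $\det(H)H^{-1}$ is polynomial in $t$, so all expectations below are finite.

For a fixed vector $z$, the identity $G=GH(X)G$ gives
$$z^\top Gz=\gamma\|Gz\|^2+\sum_jX_j(w_j^\top Gz)^2.\tag{3}$$
Each term of the sum has nonnegative expectation. To see this, fix all coordinates except $t_j$. The values of $t_j$ with $H\succ0$ form an upward closed set. On this set, $\det(H)\,w_j^\top H^{-1}z$ is constant by the Sherman–Morrison formula. Finally, the integral of $t_je^{-t_j^2/(2\sigma^2)}$ over an upward closed set is nonnegative.

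Taking expectations in (3), we obtain
$$\gamma\,\mathbb E\|Gz\|^2\le\mathbb E[z^\top Gz]\le\|z\|\,(\mathbb E\|Gz\|^2)^{1/2}.$$
Hence $\mathbb E[z^\top Gz]\le\|z\|^2/\gamma$. In particular, $\mathbb E[w_j^\top Gw_j]\le\gamma$.

Now consider
$$\partial_j\ln f(X)=-X_j/\sigma^2+2w_j^\top Gw_j,$$
which has mean zero. First, this gives $0\le\mathbb EX_j\le2\sigma^2\gamma$. Since $H(X)\succ0$, the centered vector $X-\mathbb EX$ lies in the required set.

Second, given the other coordinates, the density of $X_j$ is a Gaussian density times a nondecreasing function. So $\mathbb E(-X_j)_+\le\mathbb E(-g_j)_+\le\sigma/2$, and
$$\mathbb E|\partial_j\ln f|=2\,\mathbb E(\partial_j\ln f)_+\le1/\sigma+4\gamma.$$
By (2), $d_{TV}(X,X+6e_j)\le3/\sigma+12\gamma<1/50$. ∎

The next lemma is the source of locality. It controls any number of constraints, provided that each coordinate has small total influence on them.

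**Lemma 3.6.** Let $f_1,\dots,f_m:\mathbb R^J\to\mathbb R$ be convex, with each $f_k(g)$ integrable. Suppose that
$$\sum_k\mathbb E|f_k(g+6e_j)-f_k(g)|\le\tfrac1{100}\quad\text{for all }j\in J.$$
Then $\{\xi:f_k(\xi)\le\mathbb Ef_k(g)+1\text{ for all }k\}$ is flexible.

*Proof.* Let the variables $U_k$ be uniform on $[0,1)$ and independent of $g$. Put $Z_k(t):=\lfloor f_k(t)+U_k\rfloor$. Then $\mathbb EZ_k(g)=\mathbb Ef_k(g)$ and $f_k(g)\le Z_k(g)+1$. So $X:=(g,Z(g)-\mathbb EZ(g))$ has mean zero and lies in the convex set
$$K_0:=\{(t,s):f_k(t)\le s_k+\mathbb Ef_k(g)+1\text{ for all }k\}.$$
Take $Q\xi:=(\xi,0)$.

The pairs $(g,Z(g))$ and $(g+6e_j,Z(g+6e_j))$ are within distance $3/\sigma$. Also, $\Pr[\lfloor a+U_k\rfloor\ne\lfloor a'+U_k\rfloor]\le|a-a'|$ for all reals $a,a'$. Thus $Z(g+6e_j)\ne Z(g)$ with probability at most $1/100$. Together, these give $d_{TV}(X,X+6Qe_j)\le3/\sigma+1/100<1/50$. ∎

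## 4 Rounding Procedure

In this section, we describe the procedure behind both general theorems. Fix $x$ and an admissible $p$.

**Main Obstacles and Our Ideas.** We cut $x$ into many small tokens, and repeatedly discard about half of them while doubling the rest. The first obstacle is that this violates the equations of $P$. We repair the violation exactly on other tokens, and Lemma 3.4 keeps the repair small on every one of them. The second obstacle is that the survivors must remain able to make later repairs. Lemma 3.5 ensures this. The third is that a repair must not use a token that is being discarded. We therefore keep three classes of tokens, and in each step one class is reserved for the repair.

**Tokens.** Work in the span of the vectors $v_j$, and put $u_j:=M^{-1/2}v_j$. Then $\|u_j\|\le1$ and $\sum_jp_ju_ju_j^\top=I$.

Let $C_0:=5\sigma^2$. Fix an absolute constant $\varepsilon_*$, a power of two, with $32C_0\varepsilon_*^{1/4}\le0.03$. Let $\varepsilon_0<\varepsilon_*$ be any power of two with $\varepsilon_0\le\min_jp_j/100$.

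For each index $j$ and each class $c\in\{1,2,3\}$, create $N_j:=\lceil p_j/\varepsilon_0\rceil$ tokens. Each such token $i$ has

- the vector $u_i:=u_j$,
- a *mass* $q_i:=\varepsilon_0$, and
- a *coefficient* $z_i:=p_j/(3N_j)$.

A token is *live* while its mass is positive. Write $M_c:=\sum_{i\text{ in class }c}q_iu_iu_i^\top$. Initially $M_c\succeq I$ and $z_i/q_i\in[0.33,1/3]$. The tokens of $j$ have total initial mass at most $4p_j$.

> **Procedure 1 (Halving).**
>
> For $\varepsilon=\varepsilon_0,2\varepsilon_0,\dots,\varepsilon_*/2$, perform a *round*. All live tokens have mass $\varepsilon$ when it begins. Partition them into at most $6\varepsilon^{-1/4}$ sets, each disjoint from some class. For each set $J$ in turn, with $c$ a class disjoint from $J$, perform a *step*:
>
> 1. Choose at most two flexible subsets of $\mathbb R^J$ and some disjoint pairs in $J$.
> 2. Define $Q_{li}:=z_i\,u_l^\top M_c^{-1}u_i$ for $i\in J$ and for live $l$ in class $c$.
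> 3. Draw signs $\xi\in\{\pm1\}^J$ as in Lemma 4.1.
> 4. For $i\in J$, multiply $q_i$ and $z_i$ by $1+\xi_i$.
> 5. For live $l$ in class $c$, subtract $q_l(Q\xi)_l$ from $z_l$.
>
> Return $y_j:=(x_j/p_j)\sum_{i\text{ token of }j}z_i$.

The partitions and the choices in line 1 may depend on the past. They are specified in Sections 5 and 6.

**Lemma 4.1.** In every step, the signs can be drawn so that they lie in the chosen flexible sets and are opposite on the chosen pairs. The output is then a rounding of $x$, and its support consists of the indices that have a live token.

*Proof.* We maintain $M_a\succeq0.9I$ for every class $a$, and $z_i/q_i\in[0.3,0.4]$ for every live token. During a round, all live masses are $\varepsilon$ or $2\varepsilon$. We add two flexible sets to those of line 1.

For a token $i\in J$ of class $a$, put $w_i:=\sqrt\varepsilon\,M_a^{-1/2}u_i$, placing different classes in orthogonal spaces. Then $\sum_iw_iw_i^\top\preceq I$ and $\|w_i\|\le\sqrt{2\varepsilon}\le10^{-3}$. If $\xi$ lies in the set of Lemma 3.5, the new matrices satisfy $M_a'\succeq(1-C_0\sqrt\varepsilon)M_a$.

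The columns of $Q$ satisfy
$$\sum_lQ_{li}^2\le\frac{z_i^2}{\varepsilon}\sum_lq_l(u_l^\top M_c^{-1}u_i)^2=\frac{z_i^2}{\varepsilon}\,u_i^\top M_c^{-1}u_i\le\varepsilon.$$
If $\xi$ lies in the set of Lemma 3.4, line 5 changes each ratio $z_l/q_l$ by at most $C_0\sqrt\varepsilon$. Line 4 does not change the ratio of a surviving token.

Lemma 3.3 provides a sign vector such that both it and its negative meet all the requirements. Choose between the two by a fair coin.

The sum of $\sqrt\varepsilon$ over all steps is at most $\sum_{\varepsilon<\varepsilon_*}6\varepsilon^{1/4}\le32\varepsilon_*^{1/4}$. The errors $C_0\sqrt\varepsilon$ thus total at most $0.03$, so both invariants persist. In particular, live tokens have positive coefficients, and the other tokens have coefficient zero.

Line 4 adds $r:=\sum_{i\in J}\xi_iz_iu_i$ to the sum $\sum_iz_iu_i$, where $z_i$ is the value before the step. Line 5 subtracts $\sum_lq_lu_lu_l^\top M_c^{-1}r=r$. Hence this sum never changes, and $y\in P$.

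The change in $z$ is linear in $\xi$, and $\xi$ has conditional mean zero. Hence $\mathbb Ey=x$. Finally, $\sum_iz_iu_iu_i^\top\succeq0.3(M_1+M_2+M_3)\succeq0.8I$, which is (1). ∎

## 5 Loads with Bounded Degree

In this section, we prove the fairness guarantee for arbitrary linear systems.

**Theorem 5.1.** Let $p$ be admissible for $x$. Let $B\in[0,1]^{m\times n}$ have column sums at most $\Delta\ge3$, and suppose $(Bp)_k\le\mu$ for all $k$, where $\mu\ge1$. Then $x$ has a rounding $y$ that always satisfies
$$\sum_{j:\,y_j>0}B_{kj}=O(\Gamma(\mu,\Delta))\quad\text{for all }k.$$
The implied constant is absolute.

**Analysis Framework.** Each round has three steps, one per class, and uses no pairs. One flexible set is used throughout and gives the bound $O(\mu+\ln\Delta)$. A second one is used in the last rounds and gives the improvement to $\Gamma$.

To handle small entries, add for each row $k$ an auxiliary row $k'$. Its entries are $\Delta B_{kj}$ where $B_{kj}<1/\Delta$, and zero elsewhere. The enlarged matrix has entries in $[0,1]$ and column sums at most $2\Delta^2$. Put $\mu_k:=\mu$ and $\mu_{k'}:=\Delta\mu$.

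Each token inherits the column of its index. For every row $k$, original or auxiliary, let $\ell_k:=\sum_{i\text{ live}}B_{ki}$.

**Lemma 5.2.** Using one flexible set per step, we can ensure that $\ell_k=O(\mu_k/\varepsilon+\ln\Delta)$ between rounds, where $\varepsilon$ is the common mass of the live tokens.

*Proof.* In a step on $J$, put
$$\tau_k:=6+\sigma\sqrt{2\ell_k\ln(1200\Delta^2)},\qquad f_k(t):=\Big(\sum_{i\in J}B_{ki}t_i-\tau_k\Big)_+.$$
The Gaussian $\sum_{i\in J}B_{ki}g_i$ has variance at most $\sigma^2\ell_k$. It exceeds $\tau_k-6$ with probability at most $1/(1200\Delta^2)$. Shifting $g_i$ by $6$ changes $f_k$ only on this event, and then by at most $6B_{ki}$. The total influence of $i$ is therefore at most $1/100$.

Lemma 3.6 applies, and $\mathbb Ef_k(g)\le\sigma\sqrt{\ell_k}$. So the signs satisfy
$$\sum_{i\in J}B_{ki}\xi_i=O\big(1+\sqrt{\ell_k\ln\Delta}\big).$$
A full round thus replaces $\ell_k$ by at most $\ell_k/2+O(1+\sqrt{\ell_k\ln\Delta})$. It follows that it replaces $\sqrt{\ell_k}$ by at most $\sqrt{\ell_k/2}+O(\sqrt{\ln\Delta})$. Initially $\ell_k\le4\mu_k/\varepsilon_0$, and summing the geometric series proves the claim. ∎

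If $\ln\Delta<2\mu$, Lemma 5.2 already gives the theorem. Otherwise, put
$$R:=\lfloor\log_2((\ln\Delta)/\mu)\rfloor\ge1,$$
and take $\varepsilon_0$ small enough that there are at least $R$ rounds. By Lemma 5.2, throughout the last $R$ rounds every original row has $\ell_k\le N$, for some $N=O(\ln\Delta)$ with $N\ge1$.

**Lemma 5.3.** Using a second flexible set in each step of the last $R$ rounds, we can ensure the following at the end. Every original row $k$ that has a live token $l$ with $B_{kl}\ge1/\Delta$ satisfies $\ell_k=O((\ln\Delta)/R)$.

*Proof.* Only original rows appear in this proof. Put $\kappa:=1/(2\sigma^2)$. Give each live token a score $\theta_i$, which is $3\kappa$ when the last $R$ rounds begin and grows by $\kappa$ whenever the token is doubled. Define
$$W_k:=\exp\Big(\sum_{i\text{ live}}B_{ki}\theta_i\Big).$$
We maintain a bound $\Lambda$ such that $\sum_kB_{kl}W_k\le\Lambda$ for every live token $l$. Initially $\Lambda=\Delta e^{3\kappa N}$ is valid.

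In a step on $J$, a doubled token gains $\kappa$ and a discarded token loses at least $3\kappa$. Hence the new value of $W_k$ is at most $\widehat W_k(\xi)$, where
$$\widehat W_k(t):=W_k\exp\Big(\kappa\sum_{i\in J}B_{ki}(2t_i-1)\Big).$$
This function is convex. Since $2\kappa^2\sigma^2B_{ki}^2\le\kappa B_{ki}$, we have $\mathbb E\widehat W_k(g)\le W_k$. Shifting $t_i$ by $6$ multiplies the function by $e^{12\kappa B_{ki}}\le1+B_{ki}$.

For each live token $l$, define
$$f_l:=\frac1{100N\Lambda}\sum_kB_{kl}\widehat W_k.$$
The total influence of a token $i\in J$ on these functions is at most
$$\frac1{100N\Lambda}\sum_k\Big(\sum_{l\text{ live}}B_{kl}\Big)B_{ki}W_k\le\frac1{100}.$$
By Lemma 3.6, the bound $\Lambda+100N\Lambda\le101N\Lambda$ is valid after the step.

There are $3R$ steps, and $R\le\log_2\ln\Delta$. The final bound therefore satisfies
$$\ln\Lambda\le\ln\Delta+3\kappa N+3R\ln(101N)=O(\ln\Delta).$$
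At the end, every live token has score at least $\kappa R$. For $k$ and $l$ as in the statement, this gives $e^{\kappa R\ell_k}\le W_k\le\Delta\Lambda$. ∎

**Wrapping Up.** The two lemmas together cover all rows.

*Proof of Theorem 5.1.* By Lemma 4.1, the output is a rounding, and the sum in the theorem is at most the final $\ell_k$. We may assume $\ln\Delta\ge2\mu$. If Lemma 5.3 applies to row $k$, then $\ell_k=O(\Gamma(\mu,\Delta))$. Otherwise all live entries of the row are below $1/\Delta$. Then $\ell_k=\ell_{k'}/\Delta=O(\mu)$ by Lemma 5.2 with $\varepsilon=\varepsilon_*$. ∎

## 6 Conflicts of Bounded Size

In this section, we show that forbidden sets can be avoided entirely.

**Theorem 6.1.** For every $h\ge2$ there is $\delta_h>0$ with the following property. Let $p$ be admissible for $x$. Let $\mathcal F$ be a family of subsets of $[n]$ of sizes between $2$ and $h$, such that
$$\sum_{F\in\mathcal F:\,j\in F}\ \prod_{l\in F\setminus\{j\}}p_l\le\delta_h\quad\text{for all }j.\tag{4}$$
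Then $x$ has a rounding whose support never contains a member of $\mathcal F$.

When $P$ is a product of simplices, $p=x$ is admissible. Condition (4) is then the usual local lemma condition, imposed separately on each value of each variable.

**Analysis Framework.** The expression in (4) is not convex. We split each round into many steps so that it is almost linear within each step. This brings the number of conflicts at a token down to a constant. The remaining conflicts are then destroyed by pairing.

Let $\omega_0<1$ be a sufficiently small power of two, depending only on $h$. Put
$$D:=2\omega_0^{-(h-1)},\qquad L:=\omega_02^{6D}/\varepsilon_*\ge1,\qquad\delta_h:=(4L)^{-(h-1)}.$$
When the common mass is $\varepsilon$, write $\omega:=L\varepsilon$. Thus $\omega=\omega_0$ exactly $6D$ rounds before the end. Take $\varepsilon_0<\omega_0/L$.

A *conflict* is initially any set consisting of one token of each index in some $F\in\mathcal F$. Between rounds, we remove the conflicts that contain a discarded token. For a set $S$ of live tokens, define
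$$m(S):=\sum_{\text{conflicts }F\supseteq S}\omega^{|F|-|S|}.$$
We abbreviate $m(\{i\})$ to $m(i)$ and $m(\{i,l\})$ to $m(i,l)$. By (4), initially $m(i)\le(4L)^{h-1}\delta_h=1$.

**Lemma 6.2.** Suppose that a round begins with $\omega<\omega_0$ and with $m(i)\le2$ for all live $i$. It can be performed so that $m(i)$ grows by at most $C_h\omega^{1/4}$ for every surviving $i$. The constant $C_h$ depends only on $h$.

*Proof.* We first bound the influence of single tokens, then choose the partition, and then choose the signs.

*Reducing codegrees.* While some set $S$ with $|S|\ge2$ has $m(S)>1$, replace all conflicts containing $S$ by the single conflict $S$. The number of conflicts decreases, so this terminates. No $m(i)$ increases, and avoiding the new conflicts implies avoiding the old ones.

Afterwards $m(i,l)\le1$ for all $i\ne l$. Also, $\sum_{l\ne i}\omega\,m(i,l)\le(h-1)m(i)$. Therefore
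$$\sum_{l\ne i}\big(\omega\,m(i,l)\big)^2\le2h\omega\quad\text{for all }i.\tag{5}$$

*Choosing the partition.* Give the live tokens independent uniform labels from a set of size $s:=\lceil\omega^{-1/4}\rceil$. Call a conflict $F\ni i$ *bad for $i$* if two tokens of $F\setminus\{i\}$ have the same label, and *good for $i$* otherwise. Let $Y_i$ be the sum of $\omega^{|F|-1}$ over the conflicts that are bad for $i$. Then $\mathbb EY_i\le h^2\omega^{1/4}$.

Changing the label of $l\ne i$ changes $Y_i$ by at most $\omega\,m(i,l)$. By (5) and McDiarmid's inequality,
$$\Pr\big[Y_i>(h^2+1)\omega^{1/4}\big]\le\exp(-\omega^{-1/2}/h).$$
Each token lies in at most $2\omega^{-(h-1)}$ conflicts. Hence each of these events shares a variable with at most $(2h\omega^{-h})^2$ others. For small $\omega_0$, the symmetric local lemma gives labels for which none occurs.

Fix these labels, and partition the tokens by label and class. There are at most $3s\le6\varepsilon^{-1/4}$ parts, as Procedure 1 requires.

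*Choosing the signs.* For each token $i$ that was live when the round began, track
$$\Phi_i:=\sum_{F\text{ good for }i}\ \prod_{l\in F\setminus\{i\}}Lq_l.$$
At the start, $\Phi_i\le m(i)$. In a step on $J$, each product contains at most one token of $J$. The change in $\Phi_i$ is thus a linear function $\sum_{l\in J\setminus\{i\}}A_{il}\xi_l$, with $0\le A_{il}\le2^h\omega\,m(i,l)$.

By (5) and the symmetry of $m(i,l)$, the columns of $A$ have norm at most $2^h\sqrt{2h\omega}$. We use the flexible set that Lemma 3.4 gives for $A$. Each $\Phi_i$ then changes by $O_h(\omega^{1/2})$ per step, and by $O_h(\omega^{1/4})$ in the round.

For a surviving token, the new value of $m(i)$ is at most the final $\Phi_i$ plus $2^hY_i$. ∎

**Wrapping Up.** It remains to use the last $6D$ rounds.

*Proof of Theorem 6.1.* The increments in Lemma 6.2 form a geometric series, whose sum is at most $1$ for small $\omega_0$. So $m(i)\le2$ persists until $\omega=\omega_0$. At that point, each live token lies in at most $D$ conflicts.

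Select two tokens from each conflict. These pairs form a graph of maximum degree at most $D$, whose edges split into $2D$ matchings. Each pair is disjoint from some class. Splitting accordingly, we obtain $6D$ matchings, each disjoint from some class.

Devote one of the remaining rounds to each matching. Its first step acts on the pairs whose two tokens are both live, and gives each pair opposite signs. Three further steps process the other tokens, one class at a time. At the end, every conflict has lost a token. Lemma 4.1 completes the proof. ∎

## 7 Perfect Matchings

In this section, we apply the two theorems to bipartite graphs and show their limits.

### 7.1 Graphs with Low Resistance

**Theorem 7.1.** Let $x$ be a fractional perfect matching of a bipartite graph. Suppose that, with conductances $x$, every edge in its support has effective resistance at most $\rho$, where $\rho\ge1$.

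1. If $x$ is feasible for $T$, then it is a convex combination of perfect matchings of maximum disagreement $O(\Gamma(\rho,\Delta))\cdot T$.
2. If a family $\mathcal F$ of edge sets of sizes between $2$ and $h$ satisfies (4) with $p=\rho x$, then $x$ is a convex combination of perfect matchings containing no member of $\mathcal F$.

*Proof.* Restrict the graph to the support of $x$. After negating the degree equations on one side, the column of an edge $e=uv$ is $a_e=\chi_u-\chi_v$. For $p=\rho x$ we have $v_e=a_e/\rho$ and $M=L_x/\rho$. Thus $v_e^\top M^+v_e=a_e^\top L_x^+a_e/\rho\le1$, so $p$ is admissible.

For the first claim, apply Theorem 5.1 with $B_{ke}:=(w_e/T)\mathbf 1[k\in C_e]$ and $\mu:=\rho$. For the second, apply Theorem 6.1. By the Birkhoff–von Neumann theorem, each value of $y$ is a convex combination of perfect matchings inside its support. ∎

**Corollary 7.2.** There is an absolute constant $c>0$ with the following property. Let $G$ be a $d$-regular bipartite graph in which, with unit conductances, every edge has effective resistance at most $r$. If each color appears on at most $c/r$ edges, then $G$ has a rainbow perfect matching.

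One may take $r=2/d$ if $G$ is edge-transitive. One may take $r=2/(\gamma d)$ if its second largest adjacency eigenvalue is at most $(1-\gamma)d$, where $\gamma>0$.

*Proof.* Take $x_e=1/d$ and $\rho=dr$. Here $\rho\ge1$, since degrees are $d$, and $p_e=r$. Let $\mathcal F$ consist of the pairs of equally colored edges. Then (4) holds for $c\le\delta_2$.

By Foster's identity, the edge resistances sum to less than $|V|$, and in an edge-transitive graph they are equal. In the second case, the second smallest Laplacian eigenvalue is at least $\gamma d$. ∎

**Corollary 7.3.** Let $x$ be any $n\times n$ doubly stochastic matrix. Let $\mathcal F$ be a family of sets of cells, of sizes between $2$ and $h$, that satisfies (4) with $p_{uv}=2(x_{uv}+1/n)$. Then some permutation contains no member of $\mathcal F$.

*Proof.* The matrix with entries $(x_{uv}+1/n)/2$ gives every edge of $K_{n,n}$ conductance at least $1/(2n)$. By Rayleigh monotonicity, its edge resistances are at most $4$. Apply Theorem 7.1 with $\rho=4$. ∎

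### 7.2 Integrality Gaps

In a connected graph with unit conductances, edge resistances at most $r$ imply edge connectivity at least $1/r$. We now show that this weaker property does not suffice.

**Theorem 7.4.** For all integers $d\ge3$ and $\beta\ge2$, there is a simple, $d$-regular, $(d-1)$-edge-connected bipartite graph on $O(d^2\beta^{2d})$ vertices with the following property. It has disjoint sets of $\beta$ edges each, such that every perfect matching contains one of these sets entirely.

With $\beta=2$, we obtain color classes of size at most two and no rainbow perfect matching. With $\beta=d$, take unit weights and one agent per set. The uniform fractional matching is then feasible for $T=1$. Every perfect matching has disagreement $d=\Omega(\log n/\log\log n)$, where $n$ is the number of vertices.

**Gadgets.** Start from a digraph with a source $s$ of outdegree $d$ and a sink $t$ of indegree $d$. Suppose that every other vertex has equal indegree and outdegree, at most $d$.

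- Replace $s$ by a complete bipartite graph with $d$ left and $d-1$ right vertices. Replace $t$ by its mirror image.
- Replace any other vertex, of outdegree $a$, by $K_{d,d}$ minus a matching of size $a$.
- Replace each arc by an edge from a left vertex of the tail gadget to a right vertex of the head gadget. Use each vertex of degree $d-1$ exactly once.

The result is simple, bipartite and $d$-regular. Let $Z$ be a vertex set of the digraph that contains $s$ but not $t$. Its gadgets have one more left vertex than right vertices, so every perfect matching uses an arc leaving $Z$.

*Proof of Theorem 7.4.* Put $H:=2d-1$. Form a spine consisting of a vertex $z_0$, then the pairs $(m,\ell)$ with $0<m<\beta^H$ and $1\le\ell\le H$ in lexicographic order, and then a vertex $z_1$. Join consecutive spine vertices by $d-1$ arcs pointing backwards.

For each level $\ell$, add a forward path through the vertices $(m,\ell)$ with $m$ divisible by $\beta^{H-\ell}$. It runs from $s$ to $t$ if $\ell\le d$, and from $z_0$ to $z_1$ otherwise. The degree conditions hold, so we may insert the gadgets.

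Each gadget is $(d-1)$-edge-connected. A cut that splits no gadget either splits the spine or separates $s$ or $t$ from it. So the whole graph is $(d-1)$-edge-connected.

Identify the $\beta^\ell$ arcs of level $\ell$, in order, with the nodes at depth $\ell$ of a complete $\beta$-ary tree. Our sets are the groups of siblings. For $1\le m\le\beta^H$, put
$$Z_m:=\{s,z_0\}\cup\{(m',\ell):m'<m\}.$$
The arcs leaving $Z_m$ are exactly the non-root nodes on the path to leaf $m$. A perfect matching therefore meets every root-to-leaf path. If it omitted a child of every internal node, following omitted children from the root would give a path that it misses. ∎

**Proposition 7.5.**

1. The factor $\log\Delta/\log\log\Delta$ in Theorem 7.1 cannot be improved for $\rho=2$.
2. For every $d\ge3$ and every divisor $a$ of $d$, some $d$-regular bipartite graph has edge resistances $O(1/a)$ under unit conductances, color classes of size at most $2a$, and no rainbow perfect matching.

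*Proof.* For the first claim, we adapt the gap instance of [LXZ25]. In $K_{n,n}$, take unit weights and one agent for each set of $n$ edges. The uniform fractional matching is feasible for $T=1$ and has resistances below $2$. Every perfect matching has disagreement $n$, while $\Delta\le n^{2n}$.

For the second claim, take $d/a$ middle vertices, each with $a$ arcs from $s$ and $a$ arcs to $t$. Insert the gadgets. Give the $2a$ arcs at each middle vertex a common color, and give every other edge its own color. A perfect matching enters some middle gadget. That gadget is balanced, so the matching also leaves it and repeats a color.

The second smallest Laplacian eigenvalue of each gadget is at least $d-2$. Resistances inside a gadget are thus at most $2/(d-2)$. Spreading a unit flow over $a$ parallel arcs bounds the resistance of an arc by $1/a+4/(d-2)$. ∎

## 8 Extensions

In this section, we allow non-bipartite graphs whose odd cuts have some slack. The *double cover* of $G$ has vertex set $V\times\{0,1\}$. Each edge $uv$ has the two lifts $(u,0)(v,1)$ and $(v,0)(u,1)$. We write $\partial S$ for the set of edges leaving $S$.

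**Theorem 8.1.** Let $x$ be a fractional perfect matching of a graph with $|V|$ even. Suppose that $x(\partial S)\ge5/4$ for every odd set $S$ with $3\le|S|\le|V|-3$. Suppose also that, with conductance $x_e$ on both lifts of $e$, all support edges of the double cover have resistance at most $\rho\ge1$. Then both conclusions of Theorem 7.1 hold with $2\rho$ in place of $\rho$.

*Proof.* Round in the double cover with $p=\rho x$. Give both lifts of an edge its weight and its agents, or forbid all lifts of the members of $\mathcal F$. In either hypothesis, this has the effect of doubling $\rho$.

Let $\bar y_e$ be the average of $y$ over the two lifts of $e$. Then $\bar y$ is a fractional perfect matching with mean $x$. Apply (1) to the indicator vector of $S\times\{0,1\}$. This gives $\bar y(\partial S)\ge0.8\,x(\partial S)$, so every odd cut has value at least one. By Edmonds' theorem [Edm65], such a vector is a convex combination of perfect matchings. ∎

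**Corollary 8.2.** There is an absolute constant $c>0$ with the following property. Let $G$ be a simple $d$-regular graph of even order, and let $\gamma>0$. Suppose that all adjacency eigenvalues except the largest have absolute value at most $(1-\gamma)d$. If each color appears on at most $c\gamma d$ edges, then $G$ has a rainbow perfect matching.

*Proof.* For $c\le1/6$, the hypothesis forces $d\ge6/\gamma$. Take $x_e=1/d$. The double cover has resistances at most $2/\gamma$.

Let $3\le|S|\le|V|/2$. If $|S|\ge3/\gamma$, then $|\partial S|\ge\gamma d|S|/2\ge3d/2$. Otherwise $|\partial S|\ge3(d-3/\gamma)\ge3d/2$. Apply Theorem 8.1 to the pairs of equally colored edges, with $c\le\delta_2/4$. ∎

## 9 Conclusion

We have shown that the support of a nonnegative solution of a linear system can be made to satisfy local load bounds, or to avoid conflicts of bounded size, with Lewis weights in the role of probabilities. For bipartite perfect matchings, low effective resistance makes this as strong as the classical local lemma up to constants. High edge connectivity does not.

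Three questions remain. The first is to find these roundings in polynomial time. The Komlós bound alone is now algorithmic [GFL26b], but we need it together with Lemmas 3.5 and 3.6. The second is whether Theorem 6.1 holds with $\delta_h=C^{-h}$ for an absolute constant $C$. The third is what should replace effective resistance for the common bases of two general matroids.
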